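# MPCC: Persistence and Removal of M-stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong stability requires that every nearby problem has exactly one stationary point near a given one. For mathematical programs with complementarity constraints we ask when there is at least one. We call an M-stationary point $C^k$-persistent if sufficiently $C^k$-small perturbations of the objective cannot remove it. Let the point be isolated and satisfy MPCC-LICQ. If it has a biactive index, we prove that it is $C^0$-persistent exactly when it is a local minimizer. The same holds for $C^1$-persistence if both multipliers of some biactive index are nonpositive. In contrast, saddle points of this kind can be $C^2$-persistent. Under a nonsingularity assumption on the Hessian, we characterize $C^2$-persistence by a finite recursion on Schur complements. Finally, we consider compact connected feasible sets of dimension at least two with $C^\infty$ constraints and MPCC-LICQ. A single biactive point then destroys all Morse relations for M-stationary points. In particular, some objective has only one M-stationary point.

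**Keywords** Complementarity constraints · M-stationarity · Persistence · Strong stability · Morse relations

**Mathematics Subject Classification** 90C31 · 90C33 · 49K40 · 58E05

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPCC)

$$\mathcal P(f,r,s):\quad \min_{x\in M[r,s]} f(x),\qquad M[r,s]=\{x\in\mathbb R^n:\min\{r_m(x),s_m(x)\}=0,\ m\in L\},$$

where $L=\{1,\dots,l\}$ and all functions are of class $C^2$.

Günzel, Hernández Escobar and Rückmann [6] characterized, under MPCC-LICQ, the M-stationary points that are strongly stable in the sense of Kojima [11]. Call a biactive index *singular* if both of its multipliers are nonpositive. By [6, Theorem 4.1], a singular index excludes strong stability. Two examples in [6] show different ways in which this happens. In the first, a perturbation splits the M-stationary point into two. In the second, the point disappears. Strong stability does not distinguish between these cases, and so we ask: *which M-stationary points can be made to disappear?*

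We call a point $C^k$-persistent if it cannot be removed by $C^k$-small perturbations (Definition 4.1). Under MPCC-LICQ we obtain three results.

- An isolated M-stationary point with a singular index is $C^1$-persistent if and only if it is a local minimizer. For $C^0$-persistence, this equivalence holds as soon as some index is biactive (Theorem 4.1). By comparison, a nondegenerate saddle point of a smooth function survives both kinds of perturbation.
- If the Hessian of the Lagrange function is nonsingular on finitely many specified subspaces, then $C^2$-persistence of an S-stationary point has a finite algebraic characterization (Theorem 4.2). Isolated M-stationary points that are not S-stationary are never persistent.
- Let the constraints be $C^\infty$, and let the feasible set be compact, connected, of dimension at least two, and contain a biactive point. Then the numbers of M-stationary points of each quadratic index can be prescribed freely, provided that there is at least one minimizer (Theorem 5.1).

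Earlier work on strong stability for MPCC treats existence together with uniqueness; see [8, 10] for C-stationary and [6, 7] for M- and S-stationary points. Criteria for Lipschitz or Hölder behaviour of M-stationary points under parametric perturbations are given in [2, 5]. Morse relations hold for the C-stationary points of MPCC [9], and there is a Morse theory for M-stationary points under cardinality constraints [12]. We know of no earlier characterization of existence alone for M-stationary points.

Persistence is modelled on Fort's essential fixed points [4]. The idea of moving critical points into a distinguished hypersurface is known from Morse theory on manifolds with boundary [1]. There, the critical point splits into two boundary critical points, whereas here it ceases to be M-stationary. Theorem 4.2 builds on the complementary cones of linear complementarity theory [3].

Section 2 fixes the notation, and Section 3 contains three lemmas on smooth functions. The local results are proved in Section 4 and the global one in Section 5. Section 6 comments on their scope.

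## 2 Some Basic Notations

We write $B(x,\delta)$ for the closed Euclidean ball. The seminorm $\|F\|_k^V$ is the supremum over $V$ of the moduli of the components of $F$ and of their partial derivatives up to order $k$. Kojima uses $k=2$. A *cutoff function* is a compactly supported $C^\infty$ function with values in $[0,1]$.

An index $m$ is *biactive* at $\bar x\in M[r,s]$ if $r_m(\bar x)=s_m(\bar x)=0$. *MPCC-LICQ* means that the gradients of the constraints vanishing at $\bar x$ are linearly independent. The point $\bar x$ is *M-stationary* if, for some $(\rho,\sigma)$, it is a critical point of the Lagrange function $f-\sum_m(\rho_mr_m+\sigma_ms_m)$ and, for all $m$,

$$\rho_mr_m(\bar x)=\sigma_ms_m(\bar x)=0,\qquad \rho_m,\sigma_m>0\ \text{ or }\ \rho_m\sigma_m=0 .$$

It is *S-stationary* if, in addition, $\rho_m,\sigma_m\ge0$ for all biactive $m$. It is *isolated* if some neighborhood contains no other M-stationary point.

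Let $D=\{(u,v)\in\mathbb R^2:\min\{u,v\}=0\}$. A *model set* is a product

$$X=D^{d_1}\times\mathbb R_+^{d_2}\times\mathbb R^{d_3},\qquad d=d_1+d_2+d_3,$$

with points $x=(u,v,w,y)$. The coordinates $u_i,v_i$ form a *pair* and are *partners*. The coordinates $y_i$ are *free*. For $x\in X$, let $\mathcal N(x)$ be the cone of all vectors with the following properties:

- the components belonging to coordinates that are free, or positive at $x$, vanish;
- the components belonging to $w$ are nonnegative;
- the two components belonging to a pair are both positive or have product zero.

We call $x\in X$ *stationary* for a $C^2$ function $g$ on the surrounding space if $\nabla g(x)\in\mathcal N(x)$. It is *S-stationary* if, moreover, $\nabla g(x)$ is nonnegative on all pairs that vanish at $x$. Local minimizers on $X$ are S-stationary.

Under MPCC-LICQ, the constraints active at $\bar x$ can be completed to local coordinates, called *standard coordinates*. The active constraints with non-biactive index act as equations with unrestricted multipliers, and we eliminate them. The feasible set then becomes a model set, $d_1$ is the number of biactive indices, and M-stationarity becomes stationarity.

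We use two elementary facts.

**(A)** The graph of $\mathcal N$ is closed. Hence, if $g^\nu\to g$ locally in $C^1$, then limits of stationary points of $g^\nu$ are stationary for $g$. Moreover, $\operatorname{dist}(\nabla g(x),\mathcal N(x))$ is bounded away from zero on every compact subset of $X$ without stationary points.

**(B)** The linear map $\pi(u,v,w,y)=(u-v,w,y)$ restricts to a norm-preserving homeomorphism from $X$ onto $Y=\mathbb R^{d_1}\times\mathbb R_+^{d_2}\times\mathbb R^{d_3}$. We write $z=(t,w,y)$ for points of $Y$. A point $x\in X$ is stationary for $G\circ\pi$ if and only if $\pi(x)$ is a KKT point of $G$ on $Y$. Indeed, the components of $\nabla(G\circ\pi)$ on the $i$-th pair are $\partial G/\partial t_i$ and its negative.

Finally, fix an even $C^\infty$ function $\psi$ with $\psi(t)=|t|$ for $|t|\ge1$ and $\psi''>0$ on $(-1,1)$. For $\eta>0$ put

$$\min\nolimits_\eta(a,b)=\tfrac12\big(a+b-\eta\,\psi((a-b)/\eta)\big).$$

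Then $0\le\min\{a,b\}-\min_\eta(a,b)\le\eta/2$, and this difference vanishes for $|a-b|\ge\eta$.

## 3 Critical Points of Smooth Functions

The following lemmas replace minimizers by saddle points, move the saddle points, and remove them at a biactive constraint. The *index* of a critical point is the number of negative eigenvalues of its Hessian.

**Lemma 3.1** *Let $G\in C^2(\mathbb R^d)$ be bounded, with compact critical set $K$. Suppose that $G(a)<\min_KG$ for some $a$. Then there is $G_1\in C^2(\mathbb R^d)$ that equals $G$ outside a compact set, satisfies $\sup|G_1|\le2\sup|G|$, and has only finitely many critical points, all nondegenerate and of positive index.*

*Proof* We may assume $K\ne\emptyset$. Choose $R$ with $K\subset B(a,R)$ and a smooth function $\theta$ with

$$\theta'>0,\qquad G(a)<\theta(0),\qquad \theta(R^2)<\min\nolimits_KG,\qquad \theta(t)\to\infty\ \ (t\to\infty).$$

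The only critical point of $E(z)=\theta(|z-a|^2)$ is $a$. We have $E<G$ on $K$, while $E>G$ at $a$ and far away. Thus, for some $\eta_0>0$, the compact set $W=\{|G-E|\le\eta_0\}$ contains no critical point of $G$ or $E$.

For $\eta\le\eta_0$ let $G_0=\min_\eta(G,E)$. Then $G_0=G$ outside a compact set, and $|G_0|\le\sup|G|+\eta$. Outside $W$, the function $G_0$ agrees locally with the smaller of $G$ and $E$, so it has no critical point there. On $W$ we have

$$\nabla G_0=\omega\nabla G+(1-\omega)\nabla E,\qquad \omega=\tfrac12(1-\psi'(\zeta))\in[0,1],\qquad \zeta=(G-E)/\eta .$$

At a critical point the two gradients have opposite directions, and their lengths are bounded above and away from zero. Therefore $\omega$, $1-\omega$ and the length of $e=\nabla G-\nabla E$ have positive lower bounds independent of $\eta$. Consequently, $\zeta$ lies in a fixed compact subset of $(-1,1)$, and $\psi''(\zeta)$ has such a bound as well. For small $\eta$, the Hessian

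$$\nabla^2G_0=\omega\nabla^2G+(1-\omega)\nabla^2E-\frac{\psi''(\zeta)}{2\eta}\,ee^T$$

thus has a negative eigenvalue at every critical point.

Put $G_1=G_0+\chi\,q^Tz$, where $\chi$ is a cutoff function equal to one near $W$. By Sard's theorem, we can take for $-q$ an arbitrarily small regular value of $\nabla G_0$. The critical points of $G_1$ then lie close to those of $G_0$. They are nondegenerate, finite in number and of positive index. □

**Lemma 3.2** *Let $N$ be a connected smooth $d$-manifold, and let $z^1,\dots,z^j$ be distinct nondegenerate critical points of $G\in C^2(N)$. Let $p^1,\dots,p^j\in N$ be distinct points, each the center of a given chart. Assume $d\ge2$ or $j\le1$. Then there is a compactly supported diffeomorphism $h$ with $h(p^i)=z^i$ and the following property. If $z^i$ has positive index, then the first unit vector $e_1$ is an eigenvector of $\nabla^2(G\circ h)(p^i)$ with negative eigenvalue.*

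*Proof* Compactly supported diffeomorphisms act transitively on a connected manifold, and for $d\ge2$ also on $j$-tuples of distinct points [13]. So we may assume $z^i=p^i$. For $d=1$ nothing remains to be shown.

For $d\ge2$, choose a skew-symmetric matrix $A$ such that $\exp(A)e_1$ is an eigenvector of the Hessian at $p^i$ with negative eigenvalue. In the chart, compose with $z\mapsto\exp(\chi(|z|)A)z$, where $\chi$ is a cutoff function with small support that equals one near $0$. This map preserves $|z|$, and its inverse is obtained by replacing $A$ with $-A$. □

**Lemma 3.3** *Let $0$ be a nondegenerate critical point of a $C^2$ function $G(t,y)$ on $\mathbb R\times\mathbb R^{d-1}$, and let $\nabla^2G(0)e_1=\alpha e_1$ with $\alpha<0$. Let $\chi$ be a cutoff function with sufficiently small support that equals one near $0$. Then, for small $\varepsilon>0$, the function*

$$g_\varepsilon(u,v,y)=G(u-v,y)-\varepsilon\,\chi(u,v,y)\,(u+v)$$

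*has no stationary point on $D\times\mathbb R^{d-1}$ within the support of $\chi$.*

*Proof* By (A) and (B), such points would tend to $0$ as $\varepsilon\to0$. Hence we may assume that $\chi=1$ near them. Let $(u,v,y)$ be one of them and put $z=(u-v,y)$.

If $u>0$, then $\nabla G(z)=\varepsilon e_1$. The inverse function theorem gives $z=(\varepsilon/\alpha)e_1+o(\varepsilon)$, which contradicts $u-v>0$. If $v>0$, then $\nabla G(z)=-\varepsilon e_1$, with the analogous contradiction.

If $u=v=0$, then $\nabla_yG(0,y)=0$. Since $\nabla_y^2G(0)$ is nonsingular, this gives $y=0$. Both multipliers then equal $-\varepsilon$, so the point is not stationary. □

## 4 Persistence of M-stationary Points

Throughout this section, $\bar x$ is an M-stationary point of $\mathcal P(\bar f,\bar r,\bar s)$ at which MPCC-LICQ holds.

**Definition 4.1** Let $k\in\{0,1,2\}$. The point $\bar x$ is *$C^k$-persistent* if for every $\delta>0$ there is $\varepsilon>0$ with the following property. For each $f\in C^2$ with $\|f-\bar f\|_k^{B(\bar x,\delta)}\le\varepsilon$, the problem $\mathcal P(f,\bar r,\bar s)$ has an M-stationary point in $B(\bar x,\delta)$.

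We use the same definition on model sets. It is invariant under $C^2$ changes of coordinates. Clearly, $C^0$-persistence implies $C^1$-persistence, which implies $C^2$-persistence.

**Remark 4.1** For $k=1,2$, the notion does not change if the constraints are perturbed as well. Indeed, let $(f^\nu,r^\nu,s^\nu)\to(\bar f,\bar r,\bar s)$ in $C^k$ near $\bar x$. In a standard coordinate map $\Psi$, replace the constraints by their perturbations. For large $\nu$, the resulting maps $\Psi_\nu$ have $C^2$ inverses on a fixed ball, and $f^\nu\circ\Psi_\nu^{-1}\to\bar f\circ\Psi^{-1}$ in $C^k$. Only the objective is perturbed in these coordinates. Thus $C^2$-persistence is Kojima's concept without the uniqueness requirement.

**Example 4.1** Consider the origin for the problem

$$\min\ x_1^2+x_2^2-x_3^2\quad\text{s.t.}\quad\min\{x_1,x_2\}=0 .$$

On the feasible set the objective equals $t^2-y^2$, where $t=x_1-x_2$ and $y=x_3$. Twist a disc of radius $\delta$ in the $(t,y)$-plane so that its inner part turns by a right angle. This changes the gradient only by $O(\delta)$, and the objective becomes $y^2-t^2$ near the origin. Lemma 3.3 now removes the stationary point. Thus the origin is not $C^1$-persistent. Corollary 4.1 will show that it is $C^2$-persistent.

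For the general case we first deal with nonzero multipliers.

**Lemma 4.1** *An isolated stationary point on a model set that is not S-stationary is not $C^2$-persistent.*

*Proof* Let the first pair vanish at $\bar x$, with $\partial g(\bar x)/\partial u_1<0$, and let $e$ be the unit vector of the coordinate $v_1$. As $\varepsilon\downarrow0$, the functions $g_\varepsilon(x)=g(x+\varepsilon e)$ converge to $g$ locally in $C^2$. At a stationary point $x$ of $g_\varepsilon$ near $\bar x$ we have $\partial g_\varepsilon(x)/\partial u_1<0$. This forces $u_1=0$ and $\partial g_\varepsilon(x)/\partial v_1=0$. Then $x+\varepsilon e\neq\bar x$ is stationary for $g$, contradicting isolation. □

Now let $\bar x$ be S-stationary for $g$ on $X$. Call a coordinate *fixed* if its partner is positive at $\bar x$ or if its component of $\nabla g(\bar x)$ is positive. Call it *degenerate* if it is neither fixed, nor free, nor positive at $\bar x$. Define a model set $X'$ as follows:

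- the fixed coordinates are set to zero and deleted;
- the coordinates that are positive at $\bar x$ become free;
- two degenerate partners remain a pair, and every other degenerate coordinate ranges over $\mathbb R_+$.

The corresponding restriction $g'$ of $g$ has zero gradient at $\bar x$.

**Lemma 4.2** *The point $\bar x$ is isolated, $C^1$-persistent or $C^2$-persistent for $g$ on $X$ if and only if it has the same property for $g'$ on $X'$. If it is a local minimizer of $g'$ on $X'$, then it is one of $g$ on $X$.*

*Proof* Positive coordinates and positive partial derivatives remain positive near $\bar x$, also after a $C^1$-small perturbation. Hence the fixed coordinates vanish at all nearby stationary points. For a zero coordinate whose partner has a positive multiplier, the sign condition says that its own multiplier is nonnegative. The remaining conditions are therefore exactly those of stationarity on $X'$.

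Perturbations of $g$ can be restricted, and perturbations of $g'$ can be extended independently of the fixed coordinates. This proves the first assertion. Near $\bar x$, setting the fixed coordinates to zero preserves feasibility and does not increase $g$. This proves the second. □

The next proposition is the main construction. It makes no assumption on the Hessian.

**Proposition 4.1** *Let $X$ be a model set with $d_1\ge1$, and let $g(0)=0$. Suppose that $0$ is the only stationary point of $g$ in $B(0,\delta)$ and is not a local minimizer on $X$. Then, for every $\gamma>0$, there are $\delta_1\in(0,\delta/2)$ and $\hat g\in C^2$ such that*

1. *$\hat g=g$ outside $B(0,\delta_1)$;*
2. *$|g|\le\gamma$ and $|\hat g|\le\gamma$ on $B(0,\delta_1)$;*
3. *$\hat g$ has no stationary point in $B(0,\delta)$.*

*Proof* Choose $\delta_1<\delta/2$ with $|g|\le\gamma/8$ on $B(0,\delta_1)$. Choose $x^0\in X$ with $|x^0|<\delta_1/4$ and $g(x^0)<0$.

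*Step 1: A generic tilt.* Let $g_1=g+\chi_1q^Tx$, where the cutoff function $\chi_1$ equals one on $B(0,\delta_1/2)$ and is supported in the interior of $B(0,\delta_1)$. Call $x\in X$ *face-critical* if $\partial_ig_1(x)=0$ for all coordinates $i$ that are free or positive at $x$.

By Sard's theorem, for almost all $q$ the restrictions of $g+q^Tx$ to the coordinate subspaces have only nondegenerate critical points. Then $B(0,\delta_1/2)$ contains only finitely many face-critical points. By (A), we can take such a $q$ so small that all stationary points of $g_1$ in $B(0,\delta)$ lie in $B(0,\delta_1/4)$ and have values above $g_1(x^0)$. We also require $|g_1|\le\gamma/4$ on $B(0,\delta_1)$.

Choose $R\in(\delta_1/4,\delta_1/2)$ such that no face-critical point has norm $R$. Let $F$ be the set of face-critical points in $B(0,R)$. The minimum of $g_1$ on $X\cap B(0,R)$ is not attained in the open ball, since a minimizer there would be stationary with value at most $g_1(x^0)$. Approximating a minimizer, we find $x^1\in X$ with $|x^1|<R$, with positive $w$-coordinates, and with

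$$g_1(x^1)<g_1(x)\quad\text{for all }x\in F. \tag{4.1}$$

Choose $R'<R$ such that $F\cup\{x^1\}$ lies in the interior of $B(0,R')$.

*Step 2: Smoothing.* We apply the well-known smoothing function $h_\mu(t)=\frac12(t+\sqrt{t^2+\mu^2})$ componentwise. Fix $\Lambda>\max_{B(0,\delta_1)}|\nabla g_1|$ and put

$$G_\mu(t,w,y)=g_1(h_\mu(t),h_\mu(-t),w,y)+\Lambda\mu\sum_ie^{-w_i/\mu},$$

$$g_2=\chi_2\,(G_\mu\circ\pi)+(1-\chi_2)g_1 .$$

Here $\chi_2$ is a cutoff function that equals one near $B(0,R')$ and is supported in the interior of $B(0,R)$. As $\mu\downarrow0$, both $G_\mu\circ\pi$ and $g_2$ converge to $g_1$ uniformly on $X\cap B(0,R)$.

Let $x^\mu\in B(0,R)$ be stationary for $g_2$, with $x^\mu\to x$ along a sequence $\mu\downarrow0$. If the coordinate $i$ is free or positive at $x$, then

$$0=\partial_ig_2(x^\mu)\to\partial_ig_1(x).$$

Indeed, $h_\mu'(t)\to1$, $h_\mu'(-t)\to0$ and $e^{-t/\mu}\to0$ locally uniformly for $t>0$, and the term containing $\partial_i\chi_2$ tends to zero. Hence $x\in F$.

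By (4.1), we can therefore fix $\mu$ so small that all stationary points of $g_2$ in $B(0,\delta)$ lie in the interior of $B(0,R')$ and have values above $g_2(x^1)$. We may also assume that $|g_2|\le\gamma/3$ on $X\cap B(0,\delta_1)$, and that $\partial G_\mu(z)/\partial w_i<0$ whenever $|z|\le R'$ and $w_i=0$. Consequently, these stationary points satisfy $w>0$. They form a compact set, which by (B) is mapped by $\pi$ onto the critical set of $G_\mu$ in

$$N=\{z\in\mathbb R^d:|z|<R',\ w>0\}.$$

*Step 3: Removal.* The open convex set $N$ is diffeomorphic to $\mathbb R^d$. Apply Lemma 3.1 to $G_\mu|_N$ with $a=\pi(x^1)$. The resulting function has finitely many critical points, all nondegenerate and of positive index. If $d=1$, it has at most one, because two strict local maximizers enclose a local minimizer.

By Lemma 3.2, we move these critical points to points of $N$ with $t_1=0$ and $t_2,\dots,t_{d_1}>0$, in such a way that $e_1$ is an eigenvector with negative eigenvalue. We obtain a function $G_*$ on $N$ with $|G_*|\le2\gamma/3$. The difference $G_*-G_\mu$ has compact support $C\subset N$, and we extend it by zero. Put

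$$g_3=g_2+\chi_3\,\big((G_*-G_\mu)\circ\pi\big),$$

where the cutoff function $\chi_3$ equals one near $X\cap\pi^{-1}(C)$ and is supported in $B(0,R')$. The stationary points of $g_3$ in $B(0,\delta)$ correspond to the critical points of $G_*$. Near each of them, $X$ is a copy of $D\times\mathbb R^{d-1}$ and $g_3=G_*\circ\pi$.

Lemma 3.3 removes these points. This gives a function $g_4$ that satisfies assertions 1 and 3, with $|g_4|<\gamma$ on $X\cap B(0,\delta_1)$. Finally, let $\chi_4$ be a cutoff function that equals one near $X\cap B(0,\delta_1)$ and is supported in $\{|g_4|<\gamma\}$. Then $\hat g=\chi_4g_4+(1-\chi_4)g$ has all three properties. □

**Theorem 4.1** *Assume that MPCC-LICQ holds at the isolated M-stationary point $\bar x$.*

(a) *If some index is biactive at $\bar x$, then $\bar x$ is $C^0$-persistent if and only if it is a local minimizer.*

(b) *If some index is singular at $\bar x$, then $\bar x$ is $C^1$-persistent if and only if it is a local minimizer.*

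*Proof* We work in standard coordinates. A local minimizer that is an isolated stationary point is a strict local minimizer. Hence every sufficiently $C^0$-close objective attains its minimum over the feasible part of a small ball in the interior of that ball. This proves the "if" parts. The "only if" part of (a) follows from Proposition 4.1, since $|\hat g-g|\le2\gamma$.

For (b), suppose that $\bar x$ is not a local minimizer. By Lemma 4.1, we may assume that it is S-stationary. Both multipliers of the singular index then vanish. By Lemma 4.2, we may further assume that

$$\bar x=0,\qquad g(0)=0,\qquad \nabla g(0)=0,\qquad d_1\ge1 .$$

Proposition 4.1 gives no bound on $\nabla\hat g$. We obtain one by compressing the values of $\hat g$ near zero.

Fix $\delta_0$ such that $0$ is the only stationary point in $B(0,\delta_0)$, and let $\varepsilon>0$. Choose $\delta<\delta_0$ with $|\nabla g|\le\varepsilon$ on $B(0,\delta)$. Let $\chi$ be a cutoff function that equals one on $B(0,\delta/2)$ and is supported in $B(0,\delta)$. By (A), there is $c>0$ with

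$$\operatorname{dist}(\nabla g(x),\mathcal N(x))\ge c\qquad\text{for }x\in X,\ \ \delta/2\le|x|\le\delta_0. \tag{4.2}$$

Choose $\gamma\in(0,\varepsilon)$ with $2\gamma\max|\nabla\chi|<\min\{c,\varepsilon\}$, and take $\delta_1$ and $\hat g$ from Proposition 4.1. For $\beta>0$, define $\tilde g$ implicitly by

$$\tilde g(x)+2\gamma\,\chi(x)\tanh(\beta\tilde g(x))=\hat g(x). \tag{4.3}$$

The derivative of the left-hand side with respect to $\tilde g$ is at least one. Thus $\tilde g$ is well defined and of class $C^2$. With $T=\tanh(\beta\tilde g)$, differentiation gives

$$\big(1+2\gamma\beta\chi(1-T^2)\big)\nabla\tilde g=\nabla\hat g-2\gamma T\,\nabla\chi. \tag{4.4}$$

On $B(0,\delta/2)$, the gradient of $\tilde g$ is a positive multiple of $\nabla\hat g$. On the rest of $B(0,\delta_0)$, the right-hand side of (4.4) differs from $\nabla g$ by less than $c$. Since $\mathcal N(x)$ is a cone, Proposition 4.1 and (4.2) show that $\tilde g$ has no stationary point in $B(0,\delta_0)$.

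It remains to estimate the perturbation. We have $\tilde g=g$ outside $B(0,\delta)$ and $|\tilde g-g|\le4\gamma$ everywhere. On $B(0,\delta)\setminus B(0,\delta_1)$, equation (4.4) gives $|\nabla\tilde g|\le2\varepsilon$. On $B(0,\delta_1)$ we have $\chi=1$ and $|\hat g|\le\gamma$. As $\tilde g$ and $T$ have the same sign, (4.3) yields $|T|\le1/2$ there. Hence, on this ball,

$$|\nabla\tilde g|\le\frac{|\nabla\hat g|}{\gamma\beta}\le\varepsilon$$

for large $\beta$. Altogether, $\|\tilde g-g\|_1^{B(0,\delta_0)}\le4\varepsilon$. Since $\delta_0$ does not depend on $\varepsilon$, the point is not $C^1$-persistent. □

We turn to $C^2$-perturbations. In view of Lemma 4.1, let $\bar x$ be S-stationary. Let $Z$ be the set of constraints that have a biactive index and a vanishing multiplier. A subset $S\subset Z$ is *admissible* if it contains no pair $\{\bar r_m,\bar s_m\}$.

For $S\subset Z$, let $T_S$ be the common kernel of the differentials at $\bar x$ of all active constraints outside $S$. Let $H$ be the Hessian of the Lagrange function at $\bar x$. We assume that

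$$H|_{T_S}\ \text{ is nonsingular for every admissible }S\subset Z. \tag{4.5}$$

Here $H|_{T_S}$ is the restricted quadratic form, and empty determinants equal one.

Extend a basis of $T_\emptyset$ to a basis of $T_Z$ by vectors dual to the differentials of the constraints in $Z$. The *reduced matrix* $Q\in\mathbb R^{Z\times Z}$ is the Schur complement of $H|_{T_\emptyset}$ in $H|_{T_Z}$. In the notation of Lemma 4.2, $Z$ is the set of degenerate coordinates, and $Q$ is the Schur complement of the free block in $\nabla^2g'(\bar x)$. This description applies on every model set.

By (4.5), the matrix $Q$ is *regular*, by which we mean that $Q_{SS}$ is nonsingular for all admissible $S$. For such $S$, let $S^\circ$ consist of the elements of $Z\setminus S$ that have no partner in $S$. For $J\subset S^\circ$ define

$$Q[S,J]=Q_{JJ}-Q_{JS}Q_{SS}^{-1}Q_{SJ}.$$

Let $C(S,J)$ be the cone of all $q\in\mathbb R^Z$ for which some $x$ satisfies

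$$x_S>0,\qquad x_{Z\setminus S}=0,\qquad (Qx+q)_{S\cup J}=0,\qquad (Qx+q)_{S^\circ\setminus J}>0 .$$

Equipped with the pairs contained in $J$, the matrix $Q[S,J]$ is again regular, by Schur's determinant formula. It is smaller than $Q$ unless $(S,J)=(\emptyset,Z)$. The following recursion therefore terminates.

**Definition 4.2** The empty matrix is *hereditarily solvable*. A nonempty regular matrix $Q$ is hereditarily solvable if $\mathbb R^Z\setminus\{0\}$ is covered by those cones $C(S,J)$, $(S,J)\ne(\emptyset,Z)$, for which $Q[S,J]$ is hereditarily solvable.

This property can be decided by solving finitely many systems of linear equations and inequalities. Without pairs and without the condition on $Q[S,J]$, the covering requirement defines the Q-matrices of [3]. The recursion appears because a nonlinear perturbation can act on each solution separately.

**Theorem 4.2** *Assume that MPCC-LICQ and (4.5) hold at the S-stationary point $\bar x$. Then $\bar x$ is $C^2$-persistent if and only if its reduced matrix is hereditarily solvable.*

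*Proof* We prove the assertion on all model sets, by induction on $|Z|$.

By Lemma 4.2, we may assume that $X=X_Z\times\mathbb R^{d_3}$, $\bar x=0$ and $\nabla g(0)=0$. Here $X_Z$ consists of the points $x\in\mathbb R_+^Z$ with admissible support. The equation $\nabla_yg(x,y)=0$ has a locally unique $C^1$ solution $y(x)$. The function $\varphi(x)=g(x,y(x))$ has gradient $\nabla_xg(x,y(x))$. Hence it is $C^2$, and $\nabla^2\varphi(0)=Q$. Its stationary points on $X_Z$ correspond locally to those of $g$.

The same elimination works on a fixed neighborhood for all $C^2$-close functions, and it is continuous in $C^2$. Adding a function of $x$ to $g$ adds the same function to $\varphi$. Thus it suffices to consider $\varphi$. In particular, the assertion holds for $Z=\emptyset$.

Let $\varphi_q(x)=\frac12x^TQx+q^Tx$. A stationary point of $\varphi_q$ with support $S$ satisfies $x_S=-Q_{SS}^{-1}q_S$. Hence there are finitely many, and $0$ is the only one for $q=0$. An S-stationary point with support $S$ and degenerate coordinates $J$ exists exactly when $q\in C(S,J)$. Its reduced matrix is $Q[S,J]$. By Lemma 4.1 and the induction hypothesis, $Q$ is hereditarily solvable if and only if

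$$\text{for each }q\ne0,\text{ the function }\varphi_q\text{ has a }C^2\text{-persistent stationary point.} \tag{4.6}$$

*Sufficiency.* Assume (4.6). Suppose that $\varphi^\nu\to\varphi$ in $C^2$ on a ball around $0$ in which the $\varphi^\nu$ have no stationary point. Then $\tau_\nu=|\nabla\varphi^\nu(0)|$ is positive and tends to zero. Along a subsequence, $\nabla\varphi^\nu(0)/\tau_\nu\to q\ne0$, and

$$\tau_\nu^{-2}\big(\varphi^\nu(\tau_\nu x)-\varphi^\nu(0)\big)\to\varphi_q(x)$$

in $C^2$ on bounded sets. By (4.6), the functions on the left have a bounded sequence of stationary points $x^\nu$ for large $\nu$. Then $\tau_\nu x^\nu\to0$ is stationary for $\varphi^\nu$, a contradiction.

*Necessity.* By (A) and homogeneity, there is $c>0$ with $\operatorname{dist}(Qx,\mathcal N(x))\ge c|x|$ on $X_Z$. Fix $\delta>0$ such that $|\nabla\varphi(x)-Qx|\le c|x|/2$ on $B(0,\delta)$.

Suppose that (4.6) fails for some $q$, and let $\varepsilon>0$. The finitely many stationary points of $\varphi_q$ are centers of disjoint balls, from each of which all stationary points can be removed by arbitrarily $C^2$-small perturbations. Multiply these perturbations by fixed cutoff functions that equal one near the centers and are supported in the balls, and add them. By (A), we obtain a compactly supported function $p$ with $C^2$-norm at most $\varepsilon$ such that $\varphi_q+p$ has no stationary point on $X_Z$. Put

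$$\varphi^\tau(x)=\varphi(x)+\tau q^Tx+\tau^2p(x/\tau).$$

For small $\tau>0$ we have $\|\varphi^\tau-\varphi\|_2^{B(0,\delta)}\le2\varepsilon$. Any stationary point $x^\tau\in B(0,\delta)$ of $\varphi^\tau$ satisfies

$$\tfrac c2|x^\tau|\le\tau\,(|q|+\sup|\nabla p|).$$

If such points existed along a sequence $\tau\downarrow0$, then $x^\tau/\tau$ would have a limit point. By (A), this point would be stationary for $\varphi_q+p$, which is impossible. Hence $0$ is not $C^2$-persistent. □

**Corollary 4.1** *Assume MPCC-LICQ and (4.5). Suppose that both multipliers of one biactive index $m$ vanish and that all other biactive multipliers are positive. Then $\bar x$ is $C^2$-persistent if and only if $\det(H|_{T_S})$ has the same sign for $S=\emptyset$, $S=\{\bar r_m\}$ and $S=\{\bar s_m\}$.*

*Proof* The condition says that both diagonal entries of the $2\times2$ matrix $Q$ are positive. In that case, the cones with $J=\emptyset$ are $\{q_1<0\}$, $\{q_2<0\}$ and $\{q>0\}$. The two remaining rays belong to positive $1\times1$ matrices, which are hereditarily solvable. If instead $Q_{11}<0$, then $q=(-1,Q_{22})$ lies in none of the cones. The case $Q_{22}<0$ is symmetric. □

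Example 4.1 satisfies this condition, so $C^1$ cannot be replaced by $C^2$ in Theorem 4.1(b). Similarly, $C^0$ cannot be replaced by $C^1$ in (a). For the objective $x_1+x_2-x_3^2$ under the same constraint, Lemma 4.2 reduces the problem to the function $-x_3^2$, whose critical point is $C^1$-persistent.

## 5 M-stationary Points on Compact Feasible Sets

In this section, $r$ and $s$ are of class $C^\infty$, the set $M=M[r,s]$ is compact, and MPCC-LICQ holds at all of its points. Put $d=n-l$. We first construct a global version of the map $\pi$ from (B).

**Lemma 5.1** *There are a compact smooth $d$-manifold $N$, a neighborhood $U$ of $M$ and a smooth map $\pi:U\to N$ such that $\pi|_M$ is a homeomorphism onto $N$. Near each point of $M$, in suitable standard coordinates and a chart of $N$, the map $\pi$ is given by $(u,v,y)\mapsto(u-v,y)$.*

*Proof* Let $B$ be a closed ball containing $M$ in its interior. By compactness and MPCC-LICQ, we can choose $\eta>0$ with two properties. First, the set

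$$\{x\in B:|\min\{r_m(x),s_m(x)\}|\le2\eta,\ m\in L\}$$

lies in the interior of $B$. Second, at each of its points the gradients of the constraints of modulus at most $4\eta$ are linearly independent. Put

$$\Phi_m=\min\nolimits_\eta(r_m,s_m),\qquad t_m=r_m-s_m,\qquad U=\{x\in B:|\Phi_m(x)|<\eta,\ m\in L\}.$$

Then $U$ is an open neighborhood of $M$, and $\Phi:U\to(-\eta,\eta)^l$ is proper. The substitution $(r_m,s_m)\mapsto(\Phi_m,t_m)$ is a diffeomorphism of $\mathbb R^2$. Hence, at each $x\in U$, the differentials of all $\Phi_m$ and of those $t_m$ with $|t_m(x)|\le2\eta$ are linearly independent. A partition of unity yields smooth vector fields $V_1,\dots,V_l$ on $U$ with

$$D\Phi_m\,V_j=\delta_{mj},\qquad Dt_m\,V_j=0\ \text{ wherever }|t_m|\le2\eta .$$

Let $N=\{x\in U:\Phi(x)=0\}$. For $z\in N$ and $\tau\in(-\eta,\eta)^l$, follow the field $\sum_j\tau_jV_j$ from $z$ for unit time. The flow exists by properness. As in Ehresmann's fibration theorem, it defines a diffeomorphism $N\times(-\eta,\eta)^l\to U$. Write its inverse as $(\pi,\Phi)$.

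By construction, $t_m(x)=t_m(\pi(x))$ whenever one of these numbers has modulus less than $2\eta$. The function $\kappa(t)=\frac12(|t|-\eta\psi(t/\eta))$ takes values in $[-\eta/2,0]$ and vanishes for $|t|\ge\eta$. Therefore

$$\min\{r_m,s_m\}=\Phi_m-\kappa\circ t_m=\Phi_m-\kappa\circ t_m\circ\pi . \tag{5.1}$$

So $M$ is the graph of a continuous map over $N$, and $\pi|_M$ is a homeomorphism.

Let $I$ be the set of biactive indices at $\bar x\in M$. Complete the functions $t_m$, $m\in I$, to a chart $(t_I,y)$ of $N$ centered at $\pi(\bar x)$. Then $(t_I,y\circ\pi,\Phi)$ is a chart of $\mathbb R^n$ at $\bar x$. For $m\in I$, replace $(t_m,\Phi_m)$ by $(r_m,s_m)$. For $m\notin I$, replace $\Phi_m$ by (5.1), which near $\bar x$ is the active constraint. These are the required standard coordinates. □

At an M-stationary point without biactive indices, $M$ is locally a smooth manifold and the point is critical for $f|_M$. Its index as a critical point is called its *quadratic index*. If it is a nondegenerate critical point, then it is strongly stable by [6, Theorem 4.3].

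**Theorem 5.1** *Let $r,s$ be of class $C^\infty$, and let $M[r,s]$ be compact and connected with MPCC-LICQ at every point. Assume that $d=n-l\ge2$ and that some feasible point has a biactive index. Let $c_0\ge1$ and $c_1,\dots,c_d\ge0$ be arbitrary integers. Then there is $f\in C^\infty(\mathbb R^n)$ such that*

1. *every M-stationary point of $\mathcal P(f,r,s)$ has no biactive index and is nondegenerate, hence strongly stable;*
2. *exactly $c_j$ of them have quadratic index $j$, for $j=0,\dots,d$.*

*In particular, some objective has its global minimizer as its only M-stationary point.*

*Proof* The manifold $N$ from Lemma 5.1 is compact and connected. It therefore carries a Morse function with exactly one critical point of index zero [14, Theorem 8.1]. For $0\le j<d$, a pair of nondegenerate critical points of indices $j$ and $j+1$ can be inserted near any regular point [14, Lemma 8.2]. Hence there is a Morse function $G$ with exactly $c_0$ critical points of index zero and at least $c_j$ of each index $j\ge1$.

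Select $c_j$ critical points of each index $j$. All unselected ones have positive index. Since $d\ge2$, standard coordinates show that $M$ contains infinitely many points with exactly one biactive index, and infinitely many with none.

Using Lemma 3.2 with the charts from Lemma 5.1, move the unselected critical points to $\pi$-images of points of the first kind. Move the selected ones to $\pi$-images of points of the second kind. Extend $G\circ h\circ\pi$ from a neighborhood of $M$ to $\mathbb R^n$. By (B), its M-stationary points correspond to the critical points of $G\circ h$. Lemma 3.3, applied in small disjoint neighborhoods, removes the unselected ones and creates no others. □

## 6 Final Remarks

**Remark 6.1** The biactive point in Theorem 5.1 is indispensable. Without it, $M$ is a smooth manifold and the classical Morse relations hold. The theorem is consistent with the Morse relations of [9], because each point removed by Lemma 3.3 remains C-stationary, with multipliers $(-\varepsilon,-\varepsilon)$. In [6, Remark 5.1], M-stationary points are linked to changes in the topology of the lower level sets. Theorem 5.1 shows that they may miss every such change after the first.

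**Remark 6.2** Isolation cannot be dropped from Theorem 4.1. Consider the objective $x_1^5\sin(1/x_1)$, extended by zero, on $D$. The origin has a singular index and is not a local minimizer. Nevertheless, it is $C^0$-persistent, being a limit of strict local minimizers.

**Remark 6.3** If no index is singular, Lemma 4.2 reduces $C^1$-persistence to the same question for a standard program with sign constraints. We have not characterized that case. Nor do we characterize $C^2$-persistence of S-stationary points when (4.5) fails, or persistence without MPCC-LICQ.

## References

1. Borodzik, M., Némethi, A., Ranicki, A.: Morse theory for manifolds with boundary. Algebr. Geom. Topol. **16**, 971–1023 (2016)
2. Červinka, M., Outrata, J.V., Pištěk, M.: On stability of M-stationary points in MPCCs. Set-Valued Var. Anal. **22**, 575–595 (2014)
3. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
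4. Fort, M.K., Jr.: Essential and non essential fixed points. Amer. J. Math. **72**, 315–322 (1950)
5. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
6. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: MPCC: strong stability of M-stationary points. Set-Valued Var. Anal. **29** (2021)
7. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: MPCC: strong stability of weakly nondegenerate S-stationary points. Optim. Methods Softw.
8. Hernández Escobar, D., Rückmann, J.-J.: Strongly stable C-stationary points for mathematical programs with complementarity constraints. Math. Program. **189**, 339–377 (2021)
9. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: MPCC: critical point theory. SIAM J. Optim. **20**, 473–484 (2009)
10. Jongen, H.Th., Shikhman, V., Steffensen, S.: Characterization of strong stability for C-stationary points in MPCC. Math. Program. **132**, 295–308 (2012)
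11. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
12. Lämmel, S., Shikhman, V.: Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083 (2021)
13. Michor, P.W., Vizman, C.: n-transitivity of certain diffeomorphism groups. Acta Math. Univ. Comenianae **63**, 221–225 (1994)
14. Milnor, J.: Lectures on the h-Cobordism Theorem. Princeton University Press, Princeton (1965)
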